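\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\RB{{\mathbb R}}
\def\EB{{\mathbb E}}
\def\PB{{\mathbb P}}
\def\EM{{\mathcal E}}
\def\GM{{\mathcal G}}
\def\DM{{\mathcal D}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}

\title{Polynomial Mixing of Gibbs Samplers for the Horseshoe and Other Nonconvex
Shrinkage Priors: An Approach Based on Restricted Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gibbs sampling for Bayesian linear regression with $p\gg n$ predictors under
shrinkage priors that are not log-concave. For the horseshoe prior the usual two-block
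sampler is geometrically ergodic, but a polynomial bound on its mixing time in this regime
has been missing. We prove such a bound for fixed noise and global scales, when the chain
is started near a standard sparse estimator. The design needs only a restricted isometry
property, which holds for random designs with $n\ge Cs\log^5p$, where $s$ is the sparsity.
No minimum signal strength is assumed. Under the same conditions the coordinate Gibbs
sampler mixes in $O(s\log^2p)$ sweeps. The results extend to priors given by slowly growing
Bernstein penalties. The coordinate result also covers spike-and-slab priors, for which
earlier guarantees without a signal strength condition needed a sample size superlinear in
$s$ or linear in $p$.
\end{abstract}

\section{Introduction}

Continuous shrinkage priors are a standard tool for sparse regression. The best known
examples are the horseshoe \citep{CPS10} and the generalized double Pareto (GDP) prior
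\citep{ADL13}. They put most of their mass close to zero and have polynomial tails, and
such priors yield nearly optimal posterior contraction \citep{PKV14,SL23}. They are also
Gaussian scale mixtures, so the posterior can be explored by a simple two-block Gibbs sampler.

The shape that makes these priors useful also makes their penalties nonconvex, and their
posteriors can have many modes. Geometric or uniform ergodicity has been established for
many samplers of this kind \citep{PKH17,JOB20,BKP22,BBJJ22,NS23}, but these results do not
give rates that are polynomial in the dimension. Polynomial bounds are available for the
Bayesian lasso \citep{LZ24}, whose prior is log-concave. To our knowledge, it has remained
open whether the horseshoe sampler mixes in polynomial time when $p\gg n$ and $n$ is
comparable to the sparsity $s$.

More is known for spike-and-slab priors. \citet{YWJ16} and \citet{Atc21} proved rapid mixing
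when the relevant coefficients are well above the noise level. Without such a condition,
\citet{MW24} gave an efficient sampler for $n$ proportional to $p$, and \citet{KSTZ25} gave
one for $n\ge s^3\,\mathrm{polylog}(p)$. We understand that the exponent $3$ has since been
lowered to $3/2$ \citep{KSTZ26}. These analyses use the two-component form of the prior,
which the horseshoe does not have.

General mixing criteria do not reach the sparse regime either. The criteria of \citet{BB19}
and \citet{EKZ22} ask for an interaction matrix of small operator norm, whereas here this
norm is at least $p/n-1$. Criteria of Dobrushin type add up about $s$ absolute interactions
of size $n^{-1/2}$, which calls for $n\gtrsim s^2$.

In this paper we show that it is enough for the interaction matrix to be small on sparse
vectors. We obtain the following results for fixed noise and global scales.
\begin{itemize}
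\item Under a restricted isometry property, the posterior satisfies a Poincar\'e inequality
with constant $2$ and an exponentially small additive error (Theorem~\ref{thm:gap}). The
prior enters only through three univariate conditions.
\item Started near the Dantzig selector, the two-block horseshoe sampler with global scale
$\tau$ mixes in $O(ps\tau^{-2}\log^2p)$ iterations on random designs with
$n\ge Cs\log^5p$. The coordinate Gibbs sampler needs $O(ps\log^2p)$ univariate updates
(Theorem~\ref{thm:mix} and Corollary~\ref{cor:main}). Any of the $s$ nonzero coefficients
may lie at the detection threshold.
\item Both samplers mix in polynomial time for the GDP prior and for other slowly growing
Bernstein penalties. For the Gaussian spike-and-slab prior with polynomially bounded slab
variance, the coordinate sampler brings the sample size down to $s\,\mathrm{polylog}(p)$.
\end{itemize}

Our starting point is the Bochner method for spectral gaps \citep{BCDP06}. The idea of
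keeping the signed first-order term of a two-site estimate inside this method is one we
recall from work on the Sherrington--Kirkpatrick model \citep{Wan26}. We prove a two-site
estimate for unbounded variables whose error is weighted by how active the two coordinates
are, so that only sparse submatrices of the design matter. This gives positive curvature on
approximately sparse states only, which yields local stationarity in the spirit of
\citet{LMRRW24} and not yet mixing. We close the gap by showing that the exceptional states
are much too rare to compete with the barriers between sparse states.

Section~\ref{sec:prel} fixes the model. Section~\ref{sec:prior} describes the priors and
Section~\ref{sec:alg} the samplers. Section~\ref{sec:conv} contains the main results, and
Section~\ref{sec:concl} discusses their limits. The appendices contain auxiliary results
and all the proofs.

\section{Preliminaries}\label{sec:prel}

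We observe
\[
y=X\theta^*+\xi,\qquad \xi\sim N(0,I_n),
\]
where $X\in\RB^{n\times p}$ has columns of unit length. The support $S$ of $\theta^*$ has
at most $s$ elements, where $s\ge1$. Let $\pi$ be a symmetric probability measure on $\RB$
and let $\Pi=\pi^{\otimes p}$. The posterior is
\[
\mu(d\theta)\propto\exp\big(-\tfrac12\|y-X\theta\|_2^2\big)\,\Pi(d\theta).
\]
Put $J=X^TX-I_p$ and $\zeta=X^T\xi$, and write $\Delta=\theta-\theta^*$ throughout. The
diagonal of $J$ is zero. For $z\in\RB$ define the \emph{univariate posterior}
\[
\nu_z(dt)\propto e^{-(t-z)^2/2}\,\pi(dt),
\]
with mean $m(z)$ and variance $v(z)$. Under $\mu$, the law of $\theta_j$ given the other
coordinates $\theta_{-j}$ is $\nu_{z_j}$, where
\begin{equation}\label{eq:field}
z_j=z_j(\theta)=(X^Ty)_j-(J\theta)_j=\theta_j^*+\zeta_j-(J\Delta)_j .
\end{equation}
Let $P_jf$ be the result of integrating the $j$th argument of $f$ against $\nu_{z_j}$.
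Then $Q_j=I-P_j$ is an orthogonal projection in $L^2(\mu)$. We set
\[
L=\sum_{j=1}^pQ_j,\qquad
\EM(f)=\langle f,Lf\rangle_\mu=\sum_{j=1}^p\EB_\mu(Q_jf)^2
=\sum_{j=1}^p\EB_\mu\Var(f\mid\theta_{-j}).
\]

\begin{definition}[Restricted isometry]
The design $X$ satisfies $\mathrm{RIP}(2k,\delta)$ if every principal submatrix of $J$ of
order at most $2k$ has operator norm at most $\delta$.
\end{definition}

The norm that goes with this property is $\|u\|_*=\|u\|_2+\|u\|_1/\sqrt k$.

\section{Shrinkage Priors}\label{sec:prior}

\subsection{Properties}

\begin{definition}[Admissible prior]\label{def:adm}
Let $\ell\ge\max(1,\log p)$, $1/p\le q\le1/2$ and $M>0$. The prior $\pi$ is
$(\ell,q,M)$-admissible if
\begin{enumerate}
\item[(a)] $v(z)\le\ell$ for all $z\in\RB$;
\item[(b)] $\int\min(|t|,1)\,\pi(dt)\le q$;
\item[(c)] $\pi([t-1,t+1])\ge e^{-\ell}$ whenever $|t|\le M$.
\end{enumerate}
\end{definition}

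Since $m'=v$, condition (a) bounds the slope of the shrinkage rule $m$. It allows $\nu_z$
to be bimodal. Condition (b) says that the prior expects at most about $pq$ active
coordinates. We measure the activity of a coordinate with field $z$ by
\[
w(z)=\min\big(1,\;qe^{z^2/2}\big).
\]

\begin{lemma}\label{lem:scalar}
Let $\pi$ be admissible, let $t\sim\nu_z$, and let $U=(t-m(z))/\sqrt\ell$.
\begin{enumerate}
\item[(a)] The function $m$ is $\ell$-Lipschitz, $\log w$ is $\sqrt{2\ell}$-Lipschitz, and
$\EB e^{xU}\le e^{x^2/2}$ for all $x\in\RB$.
\item[(b)] $\EB\min(|t|,1)\le2w(z)$ and $\EB e^{U^2/16}\le1+6w(z)$. In particular,
$v(z)\le96\,\ell\,w(z)$.
\end{enumerate}
\end{lemma}

The two-block sampler involves one more quantity. Suppose that
$\pi=\int N(0,\lambda)\,G(d\lambda)$ for a probability measure $G$ on $(0,\infty)$. Give
$(t,\lambda)$ the joint law proportional to $e^{-(t-z)^2/2}N(dt;0,\lambda)G(d\lambda)$.
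Then $t\sim\nu_z$, the law of $\lambda$ given $t$ does not depend on $z$, and
\begin{equation}\label{eq:kappa}
t\mid\lambda\sim N(\kappa z,\kappa),\qquad\kappa=\lambda/(1+\lambda).
\end{equation}
Let $K_z$ be the reversible kernel $t\to\lambda\to t'$. We define $\gamma\in[0,1]$ as the
largest number such that
\[
\langle f,(I-K_z)f\rangle_{\nu_z}=\EB\Var(f(t)\mid\lambda)\ge\gamma\Var_{\nu_z}(f)
\]
for all $z$ and all bounded $f$.

\subsection{Examples}

Our first family has polynomial tails. Fix $a,b\ge1/2$ and a probability density $g$ on
$(0,\infty)$ that lies between two positive constant multiples of $x^{b-1}(1+x)^{-a-b}$.
The horseshoe has $g(x)\propto x^{-1/2}(1+x)^{-1}$, so $a=b=1/2$. The GDP density
$\propto(1+|t|)^{-1-\alpha}$ with $\alpha\ge1$ has
$g(x)\propto\int_0^\infty\eta^{\alpha+1}e^{-\eta-\eta^2x/2}d\eta$, so $a=\alpha/2$ and $b=1$.

\begin{proposition}\label{pro:poly}
Let $0<\tau\le1$ and let $G$ be the law of $\tau^2x$, where $x$ has density $g$. With $C$
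depending only on $g$,
\begin{gather*}
\sup_zv(z)\le C\log(2/\tau),\qquad\int\min(|t|,1)\,d\pi\le C\tau\log(2/\tau),\\
\pi([t-1,t+1])\ge\frac{\tau^{2a}}{C(1+|t|)^{1+2a}},\qquad\gamma\ge\tau^{1+2a}/C .
\end{gather*}
\end{proposition}

The second family is specified by its penalty. Let $\Phi$ be a Bernstein function, that is,
a nonnegative function with completely monotone derivative. Assume that $\Phi(0+)=\Phi(0)=0$
and that $e^{-\Phi}$ is integrable. Then $\Phi(\sqrt x)$ is a Bernstein function and
$e^{-\Phi(\sqrt x)}$ is a Laplace transform \citep[Chapters 1 and 3]{SSV12}. Hence the
density proportional to $e^{-\Phi(|t|)}$ is a Gaussian scale mixture.

\begin{proposition}\label{pro:bern}
Let $\pi$ have density proportional to $e^{-\Phi(|t|)}$, and let $h\ge1$ satisfy
$\Phi(\sqrt h)\le h$. Then $\sup_zv(z)\le Ch$ and $\gamma\ge e^{-Ch}$ for an absolute
constant $C$. If $\int\min(|t|,1)\,d\pi\le1/2$, then also
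$\pi([t-1,t+1])\ge\frac12e^{-\Phi(|t|+1)}$.
\end{proposition}

Definition~\ref{def:adm} also allows an atom at zero.

\begin{proposition}\label{pro:ss}
Let $\pi=(1-q_0)\delta_0+q_0N(0,\sigma^2)$ with $0<q_0\le1/2$ and $\sigma>0$. For an
absolute constant $C$,
\[
\sup_zv(z)\le C\log\frac{2+\sigma}{q_0},\qquad\int\min(|t|,1)\,d\pi\le q_0,\qquad
\pi([t-1,t+1])\ge\frac{q_0\,e^{-t^2/\sigma^2}}{C(1+\sigma)} .
\]
\end{proposition}

\section{Posterior Sampling Based on Shrinkage Priors}\label{sec:alg}

We consider two standard samplers. All conditional draws are taken to be exact.

\subsection{The Coordinate Gibbs Sampler}

One step chooses $j$ uniformly from $\{1,\dots,p\}$ and redraws $\theta_j$ from
$\nu_{z_j}$. If the residual $y-X\theta$ is stored, a step costs $O(n)$ arithmetic
operations and one univariate draw. The kernel is $K_{\rm c}=I-L/p$. We call $p$ steps a sweep.

\subsection{The Two-Block Gibbs Sampler}

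Let $\pi$ be a Gaussian scale mixture. One step consists of two draws.
\begin{enumerate}
\item Independently for $j=1,\dots,p$, draw $\lambda_j$ from the law proportional to
$\lambda^{-1/2}e^{-\theta_j^2/(2\lambda)}G(d\lambda)$.
\item Draw $\theta\sim N(\Sigma X^Ty,\Sigma)$, where
$\Sigma=(X^TX+\mathrm{diag}(\lambda_1,\dots,\lambda_p)^{-1})^{-1}$.
\end{enumerate}
We denote the resulting kernel on $\theta$ by $K_{\rm b}$. Both $K_{\rm c}$ and $K_{\rm b}$
are reversible with respect to $\mu$ and positive semidefinite. The usual comparison of
Dirichlet forms by conditioning relates them.

\begin{proposition}\label{pro:comp}
For every design, every $y$ and every bounded $f$,
$\langle f,(I-K_{\rm b})f\rangle_\mu\ge(\gamma/p)\,\EM(f)$.
\end{proposition}

\subsection{Initialization}

Let $\hat\theta$ be a pilot estimate with at most $s$ nonzero entries. We start either
sampler from
\begin{equation}\label{eq:init}
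\mu_0=\Pi(\,\cdot\mid\Gamma),\qquad
\Gamma=\big\{\theta:\ \|\theta-\hat\theta\|_\infty\le1,\ \
\|\theta-\hat\theta\|_1\le s+4pq\big\}.
\end{equation}
To draw from $\mu_0$, draw each $\theta_j$ from $\pi$ restricted to
$[\hat\theta_j-1,\hat\theta_j+1]$ and repeat until the $\ell_1$ constraint holds. When
$\hat\theta_j=0$ we have $\EB|\theta_j|\le q/(1-q)\le2q$. By Markov's inequality, each
attempt succeeds with probability at least $1/2$.

\section{Convergence Analysis}\label{sec:conv}

From now on $c>0$ is a sufficiently small absolute constant. Except in statements about a
particular prior family, $C$ denotes absolute constants that do not depend on $c$. We assume
the following.
\begin{description}
\item[Assumption 1] The prior is $(\ell,q,M)$-admissible and $\|\theta^*\|_\infty\le M$.
\item[Assumption 2] The design satisfies $\mathrm{RIP}(2k,\delta)$ for an integer $k$, with
\[
\delta\ell\le c\qquad\text{and}\qquad s\ell+pq\sqrt\ell\le ck .
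\]
\end{description}
In particular $ck\ge1$ and $p\le e^{ck}$. Absolute constants and fixed powers of $p$ are
therefore at most $e^{Cck}$, and we use this without comment.

The analysis has three stages. We first localize the posterior to a set of approximately
sparse vectors, where it is comparable to a product measure. We then prove a curvature bound
on that set. Finally, we combine the two facts into a Poincar\'e inequality. Define
\begin{gather*}
\nu=\bigotimes_{j=1}^p\nu_{\theta_j^*+\zeta_j},\qquad
\Omega=\big\{\theta:\ \|\Delta\|_*\le600\sqrt{k\ell}\big\},\\
R(\theta)=\exp\big(\zeta^T\Delta-\tfrac12\|\Delta\|_2^2-\tfrac12\Delta^TJ\Delta\big),
\qquad Z=\int R\,d\Pi .
\end{gather*}
Here $R(\theta)$ is the likelihood ratio of $\theta$ to $\theta^*$, so $d\mu=Z^{-1}R\,d\Pi$.

\begin{lemma}[Localization]\label{lem:loc}
Under Assumptions 1 and 2, there is an event $\GM$ for $\xi$, of probability at least
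$1-6e^{-ck}$, on which the following hold.
\begin{enumerate}
\item[(i)] $|\zeta^Tu|\le6\sqrt\ell\,\|u\|_1+4\sqrt{ck}\,\|u\|_2$ for all $u\in\RB^p$.
\item[(ii)] $\sum_jw(\zeta_j)\le k/20$ and $Z\le e^{ck}$.
\item[(iii)] $\nu(\Omega^c)\le e^{-k/2}$ and $\mu(\Omega^c)\le e^{-k/2}$.
\item[(iv)] $e^{-Cck}\le d\mu/d\nu\le e^{Cck}$ on $\Omega$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Restricted curvature]\label{thm:curv}
Under Assumptions 1 and 2 and on $\GM$, every measurable $f:\RB^p\to[0,1]$ satisfies
\[
\EB_\mu(Lf)^2\ge\tfrac12\EM(f)-e^{-k/3}.
\]
\end{theorem}

Because of its additive error, such an inequality does not by itself rule out several well
separated modes. Lemma~\ref{lem:loc}(iv) supplies what is missing. The barriers within
$\Omega$ cost at most $e^{Cck}$, which is far less than $e^{k/3}$. This leads to a weak
Poincar\'e inequality \citep{RW01}, or an approximate spectral gap in the language of
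\citet{Atc21}.

\begin{theorem}[Approximate spectral gap]\label{thm:gap}
Under Assumptions 1 and 2 and on $\GM$, every measurable $f:\RB^p\to[0,1]$ satisfies
\[
\Var_\mu(f)\le2\,\EM(f)+e^{-k/4}.
\]
\end{theorem}

\begin{theorem}[Mixing]\label{thm:mix}
Suppose that Assumptions 1 and 2 hold and that $\GM$ occurs. Let $\hat\theta$, which may
depend on $y$, have at most $s$ nonzero entries and satisfy $\|\hat\theta\|_\infty\le M$ and
$\|\hat\theta-\theta^*\|_2^2\le ck$. Then the law \eqref{eq:init} satisfies
$d\mu_0/d\mu\le e^{k/16}$. For every initial law $\mu_0$ with this last property:
\begin{enumerate}
\item[(i)] $\|\mu_0K_{\rm c}^N-\mu\|_{\rm TV}\le e^{-k/16}$ for all $N\ge pk$;
\item[(ii)] if $\pi$ is a Gaussian scale mixture with $\gamma>0$, then
$\|\mu_0K_{\rm b}^N-\mu\|_{\rm TV}\le e^{-k/16}$ for all $N\ge pk/\gamma$.
\end{enumerate}
\end{theorem}

We now specialize to random designs and to the priors of Section~\ref{sec:prior}.

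\begin{corollary}\label{cor:main}
Fix $A\ge2$. Let $\|\theta^*\|_\infty\le M$, and consider one of the following priors.
\begin{enumerate}
\item[(a)] The prior of Proposition~\ref{pro:poly}, with
$p^{-A}\le\tau\le(s/p)\sqrt{\log p}$ and $M=p^A$.
\item[(b)] The prior of Proposition~\ref{pro:bern}, with $M\ge\sqrt{A\log p}$,
$\Phi(M+1)\le A\log p$ and $\int\min(|t|,1)\,d\pi\le(s/p)\log^{3/2}p$.
\item[(c)] The prior of Proposition~\ref{pro:ss}, with $q_0=s/p$, $\sigma\le p^A$ and
$M=A\sigma\sqrt{\log p}$.
\end{enumerate}
There is a constant $C$, depending only on $A$ and $g$, with the following property. Let
$p\ge3$ and $Cs\log^5p\le n\le p$, and let $X$ have independent uniform $\pm n^{-1/2}$
entries, independent of $\xi$. Let $\hat\theta$ consist of the $s$ largest entries in
magnitude of the Dantzig selector with parameter $2\sqrt{\log p}$, clipped to $[-M,M]$. Use
\eqref{eq:init} with $q$ a suitable constant multiple of $(s/p)\log^{3/2}p$. With probability
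at least $1-C/p$, the total variation distance to the posterior is at most $e^{-s\log^2p}$ after
\begin{itemize}
\item $Cps\log^2p$ steps of the coordinate sampler, in all three cases;
\item $Cps\,\tau^{-1-2a}\log^2p$ steps of the two-block sampler in case (a), and $p^C$ steps
in case (b).
\end{itemize}
\end{corollary}

\paragraph{Remark 1.} For the horseshoe with $\tau=s/p$, the two-block bound is
$O(p^3s^{-1}\log^2p)$. Case (a) also contains the value $\tau=(s/p)\sqrt{\log(p/s)}$
recommended by \citet{PKV14}. The condition on $n$ is within logarithmic factors of the
sample size needed merely to estimate $\theta^*$.

\paragraph{Remark 2.} Theorem~\ref{thm:mix} applies to any fixed design with the restricted
isometry property. If $\|\theta^*\|_2^2\le ck$, one may take $\hat\theta=0$. Higher accuracy
is obtained by taking a larger $k$, which for random designs can be of order $n/\log^3p$.

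\paragraph{Remark 3.} In case (c) a larger slab variance enters our sample size through
$\ell\asymp\log(p(2+\sigma))$. The condition of \citet{KSTZ25} has no such dependence, so
our improvement concerns the dependence on $s$.

\section{Conclusion}\label{sec:concl}

We have proved that the standard Gibbs samplers for the horseshoe and related nonconvex
priors mix in polynomial time at a sample size nearly linear in the sparsity, with no lower
bound on the nonzero coefficients. The reason is that the curvature of the coordinate
dynamics sees the design only through the coordinates that are currently active.

Three limits should be kept in mind. The noise level and the global scale are fixed, so
samplers that update them are not covered. The guarantee is for a start such as
\eqref{eq:init} and for errors down to $e^{-k/16}$, and we claim nothing about arbitrary
starting points or the exact spectral gap. Finally, we do not claim that the powers of $p$,
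$1/\tau$ and $\log p$ are optimal.

\appendix

\section{Several Auxiliary Results}

The first lemma is the usual block decomposition from compressed sensing.

\begin{lemma}\label{lem:rip}
Assume $\mathrm{RIP}(2k,\delta)$. For all $u,u'\in\RB^p$ we have
$|u^TJu'|\le\delta\|u\|_*\|u'\|_*$. Any $k$ or fewer entries of $Ju$ have Euclidean norm at
most $\delta\|u\|_*$. Hence all but the $k$ largest entries of $Ju$ are at most
$\delta\|u\|_*/\sqrt k$ in magnitude.
\end{lemma}

\begin{proof}
Sort the entries of $u$ by decreasing magnitude and split them into consecutive blocks
$u^{(1)},u^{(2)},\dots$ of size $k$, the last possibly smaller. Then
$\|u^{(r+1)}\|_2\le\|u^{(r)}\|_1/\sqrt k$, so $\sum_r\|u^{(r)}\|_2\le\|u\|_*$. For
$k$-sparse $x$ and $x'$ we have $|x^TJx'|\le\delta\|x\|_2\|x'\|_2$. Decomposing both vectors
gives the first claim. Decomposing $u$ and testing against $k$-sparse unit vectors gives
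the second.
\end{proof}

The next lemma is the two-site estimate. The important feature is that the error attached to
each variable carries the weight of the other one.

\begin{lemma}\label{lem:two}
There are absolute constants $\varepsilon_0,C>0$ for which the following holds. Under
$\PB_0$, let $U$ and $U'$ be independent and centered, with
\[
\EB_0e^{U^2/16}\le1+6w,\qquad\EB_0e^{U'^2/16}\le1+6w',\qquad w,w'\in[0,1].
\]
Let $d\PB\propto e^{\varepsilon UU'}d\PB_0$ with $|\varepsilon|\le\varepsilon_0$. Suppose that
$\Var(U\mid U')\le1$ and $\Var(U'\mid U)\le1$ under $\PB$. For bounded $f=f(U,U')$ define,
with expectations under $\PB$,
\[
A=f-\EB[f\mid U'],\quad B=f-\EB[f\mid U],\quad d=\EB[AU\mid U'],\quad d'=\EB[BU'\mid U].
\]
Then
\[
\EB[AB]\ge-\varepsilon\,\EB[dd']-C\varepsilon^2\big(w'\,\EB A^2+w\,\EB B^2\big).
\]
\end{lemma}

\begin{proof}
Norms are in $L^2(\PB)$, and we take $\varepsilon_0\le1/32$.

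\emph{Step 1: covariances.} Let $\chi(u)=u^2e^{u^2/64}$ and
$\varrho=e^{\varepsilon UU'}-1-\varepsilon UU'$. By Taylor's formula,
$0\le\varrho\le\varepsilon^2\chi(U)\chi(U')$. Each of $u^2$, $\chi(u)$, $\chi(u)^2$ and
$u^2\chi(u)^2$ is at most $C(e^{u^2/16}-1)$. Their $\PB_0$-expectations are therefore $O(w)$
at $U$ and $O(w')$ at $U'$.

The normalizing constant $Y=1+\EB_0\varrho$ lies in $[1,1+C\varepsilon^2]\subset[1,2]$. The
marginal density of $U$ with respect to $\PB_0$ is $(1+\varrho_1)/Y$, where
$0\le\varrho_1=\EB_0[\varrho\mid U]\le C\varepsilon^2\chi(U)$. Let $\varphi=\varphi(U)$
satisfy $\EB\varphi=0$ and $\|\varphi\|=1$. Then $\EB_0\varphi^2\le2$, and the
Cauchy--Schwarz inequality gives
\[
\EB_0\varphi=-\EB_0[\varphi\varrho_1]=O(\varepsilon^2\sqrt w),\quad
\EB_0[\varphi U]=O(\sqrt w),\quad
Y\,\EB[\varphi U]=\EB_0[\varphi U]+O(\varepsilon^2\sqrt w).
\]
The same holds with $w'$ for a centered unit vector $\psi=\psi(U')$. Moreover,
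\[
Y\,\EB[\varphi\psi]=\EB_0\varphi\,\EB_0\psi
+\varepsilon\,\EB_0[\varphi U]\,\EB_0[\psi U']+\EB_0[\varphi\psi\varrho],
\]
and the last term is $O(\varepsilon^2\sqrt{ww'})$. Thus for all centered $\varphi(U)$ and
$\psi(U')$,
\begin{equation}\label{eq:cov}
\big|\EB[\varphi\psi]-\varepsilon\,\EB[\varphi U]\,\EB[\psi U']\big|
\le C\varepsilon^2\sqrt{ww'}\,\|\varphi\|\|\psi\| .
\end{equation}
In particular the maximal correlation $\rho$ of $U$ and $U'$ satisfies
$\rho\le C|\varepsilon|\sqrt{ww'}\le1/2$.

\emph{Step 2: two projections.} We may assume $\EB f=0$. Let $T\psi=\EB[\psi\mid U]$ act on
centered functions of $U'$, so that $\|T\|=\rho$. Put
\[
f_1=\EB[f\mid U],\quad f_2=\EB[f\mid U'],\quad
\varphi=\EB[A\mid U]=f_1-Tf_2,\quad\psi=\EB[B\mid U']=f_2-T^*f_1 .
\]
Then $\|\varphi\|\le\|A\|$, $\|\psi\|\le\|B\|$ and $f_1=\varphi+T\psi+TT^*f_1$. It follows
that $\|f_1\|\le2(\|A\|+\|B\|)$. Since $B=A+f_2-f_1$ and $\EB[Af_2]=0$,
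\begin{align*}
\EB[AB]&=\|A\|^2-\EB[\varphi f_1]
=\|A\|^2-\|\varphi\|^2-\EB[\varphi\psi]-\EB[\varphi\,TT^*f_1]\\
&\ge-\EB[\varphi\psi]-2\rho^2\|A\|(\|A\|+\|B\|).
\end{align*}
Now $\EB[\varphi U]=\EB d$ and $\EB[\psi U']=\EB d'$. The conditional variance bounds give
$\|d\|\le\|A\|$ and $\|d'\|\le\|B\|$. As $d$ is a function of $U'$ and $d'$ is a function of
$U$, we get $|\EB[dd']-\EB d\,\EB d'|\le\rho\|A\|\|B\|$. Together with \eqref{eq:cov}, this yields
\[
\EB[AB]\ge-\varepsilon\,\EB[dd']-C\varepsilon^2\big(\sqrt{ww'}\,\|A\|\|B\|+ww'\|A\|^2\big).
\]
Finally, $2\sqrt{ww'}\|A\|\|B\|\le w'\|A\|^2+w\|B\|^2$ and $w\le1$.
\end{proof}

The last lemma is the Lyapunov criterion for a Poincar\'e inequality \citep{BBCG08,TM22}.
We include its short proof.

\begin{lemma}\label{lem:drift}
Let $K$ be a Markov kernel that is reversible with respect to a probability measure. Suppose
that $W\ge1$ and $K^2W\le W/4+B$. Suppose also that $K^2(t,\cdot)\ge\alpha\,\upsilon(\cdot)$
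whenever $W(t)\le4B$, where $\upsilon$ is a probability measure. Then
$\Var(f)\le(4+8B/\alpha)\langle f,(I-K)f\rangle$ for all bounded $f$.
\end{lemma}

\begin{proof}
Shift $f$ so that $\int f\,d\upsilon=0$, and let $E=\langle f,(I-K^2)f\rangle$. Let $(t,t')$
be a stationary transition of $K^2$. Then
$2E=\EB(f(t)-f(t'))^2\ge\alpha\,\EB[f^2;W\le4B]$. Next,
$2f(t)f(t')\le f(t)^2W(t')/W(t)+f(t')^2W(t)/W(t')$, so reversibility gives
\[
\langle f,K^2f\rangle\le\EB\big[f^2\,K^2W/W\big]\le\tfrac12\EB f^2+B\,\EB[f^2;W\le4B].
\]
Hence $\Var(f)\le\EB f^2\le(2+4B/\alpha)E$. It remains to use $I-K^2\preceq2(I-K)$.
\end{proof}

\section{The Proofs}

\subsection{The Proof of Lemma~\ref{lem:scalar}}

Let $\Psi(z)=\log\int e^{zt-t^2/2}\pi(dt)$. Then $\Psi'=m$ and $0\le\Psi''=v\le\ell$. This
gives the Lipschitz bound on $m$, and Taylor's formula gives the bound on $\EB e^{xU}$. The
function $\log w$ has derivative $z$ where $z^2<2\log(1/q)$ and vanishes elsewhere. Since
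$\log(1/q)\le\ell$, part (a) follows.

By (a), with $V$ standard normal, $\EB e^{U^2/16}=\EB e^{VU/\sqrt8}\le\EB e^{V^2/16}<2$. This
proves (b) when $w(z)=1$. Suppose now that $w(z)<1$, so that $z^2\le2\ell$. By symmetry of $\pi$,
\begin{equation}\label{eq:psi}
e^{\Psi(z)}\ge\int e^{-t^2/2}\pi(dt)\ge1-q\ge\tfrac12 .
\end{equation}
Hence $\nu_z(dt)\le2e^{z^2/2}e^{-(t-z)^2/2}\pi(dt)$, which gives the first bound in (b).
Since $t^2/(4\ell)\le1+(t-z)^2/2$, we have
\[
\big(e^{t^2/(4\ell)}-1\big)e^{-(t-z)^2/2}\le3\min(|t|,1),
\]
and so $\EB e^{t^2/(4\ell)}\le1+6w(z)$. Finally $U^2/16\le(t^2+m(z)^2)/(8\ell)$. Convexity
and Jensen's inequality then give $\EB e^{U^2/16}\le\EB e^{t^2/(4\ell)}$. \qed

\subsection{The Proof of Proposition~\ref{pro:poly}}

For $x\ge1$ we have $G([x,2x])\ge\tau^{2a}x^{-a}/C$. Taking $x=1+t^2$ gives the lower bound
on $\pi([t-1,t+1])$. Since $a\ge1/2$, we have $\pi(|t|>x)\le\min(1,C\tau/x)$. Integrating
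over $x\in[0,1]$ bounds $\int\min(|t|,1)\,d\pi$.

\emph{The variance.} Let $r=1-\kappa=1/(1+\lambda)$. By \eqref{eq:kappa},
$v(z)\le1+z^2\,\EB r^2$, where $\lambda$ has law proportional to
$r^{1/2}e^{-rz^2/2}G(d\lambda)$. Restricting to $\lambda\in[1+z^2,2+2z^2]$ shows that the
normalizing constant is at least $e^{-D}$, where $D=C\log((2+z^2)/\tau)$. Thus
$\PB(rz^2>x)\le e^{D-x/2}$ and $\EB(rz^2)^2\le CD^2$. Therefore
$v(z)\le1+\min(z^2,CD^2/z^2)\le C\log(2/\tau)$.

\emph{Drift.} Write $u=t/\tau$ and $x=\lambda/\tau^2$. Given $t$, the density of $x$ is
proportional to $x^{-1/2}e^{-u^2/(2x)}g(x)$. This family has a monotone likelihood ratio, so
$x$ is stochastically increasing in $|u|$. Thus
\[
F(u)=\EB[x^{-1/4}\mid u]=
\frac{\int x^{-3/4}e^{-u^2/(2x)}g(x)\,dx}{\int x^{-1/2}e^{-u^2/(2x)}g(x)\,dx}
\]
is nonincreasing in $|u|$. Let $u\to0$. If $b=1/2$, the numerator is $O(|u|^{-1/2})$ and the
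denominator diverges. If $b>1/2$, the numerator is $o(|u|^{-1/2})$ and the denominator is
bounded below. So for every $\epsilon>0$ we have $F(u)\le\epsilon|u|^{-1/2}+C_\epsilon$.

By \eqref{eq:kappa}, $\EB[|t'|^{-1/2}\mid\lambda]\le C\kappa^{-1/4}\le C(1+\lambda^{-1/4})$
for every $z$. For $W(t)=1+(\tau/|t|)^{1/2}$ this gives $K_zW\le C+CF(u)\le W/2+C$. Hence
$K_z^2W\le W/4+B$, with $B\ge1$ independent of $z$ and $\tau$.

\emph{Minorization.} Suppose that $W(t)\le4B$, so that $|u|\ge(4B)^{-2}$. Put $D_z=1+|z|$
and follow the four draws $t\to\lambda\to t'\to\lambda'\to t''$.
\begin{enumerate}
\item By stochastic monotonicity,
$\PB(\lambda\ge1\mid t)\ge C^{-1}\int_{\tau^{-2}}^\infty x^{-3/2-a}dx\ge\tau^{1+2a}/C$.
\item If $\lambda\ge1$ then $\kappa\ge1/2$, so $|t'|\ge D_z/2$ with probability at least $1/C$.
\item If $|t'|\ge D_z/2$ then $\lambda'\ge D_z^2$ with probability at least $1/C$. Indeed, by
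monotonicity we may take $|t'|=D_z/2$. We then use $g(x)\le Cx^{-1-a}$ for all $x$ and
$g(x)\ge x^{-1-a}/C$ for $x\ge1$, and rescale $x$ by $(D_z/\tau)^2$.
\item If $\lambda'\ge D_z^2$ then $\kappa'\ge1/2$ and $|\kappa'z-z|\le1$. So $t''$ has density
at least $1/C$ on $[z-1,z+1]$.
\end{enumerate}
Lemma~\ref{lem:drift} applies with $\alpha=\tau^{1+2a}/C$ and $\upsilon$ uniform on
$[z-1,z+1]$. \qed

\subsection{The Proof of Proposition~\ref{pro:bern}}

The function $\Phi$ is increasing and concave with $\Phi(0)=0$, so it is subadditive.
Moreover $\Phi(r)\le h+\sqrt h\,r$ for all $r\ge0$, and $\Phi'(r)\le\sqrt h$ for
$r\ge\sqrt h$. Hence $|\Phi(|z+u|)-\Phi(|z|)|\le h+\sqrt h|u|$. For $t\sim\nu_z$ we get
\[
\EB e^{(t-z)^2/4}\le
\frac{\int e^{-u^2/4+h+\sqrt h|u|}\,du}{\int e^{-u^2/2-h-\sqrt h|u|}\,du}\le e^{Ch}.
\]
Jensen's inequality gives $v(z)\le Ch$. If $\int\min(|t|,1)\,d\pi\le1/2$, then
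$\pi([-1,1])\ge1/2$. The density at zero is then at least $1/4$, which gives the bound on
$\pi([t-1,t+1])$.

Let $\omega=1/\lambda$. The mixture representation gives, for $r\ge0$,
\[
\EB[e^{-\omega r/2}\mid t]=\exp\big(\Phi(|t|)-\Phi(\sqrt{t^2+r})\big),
\qquad\EB[\omega\mid t]=\Phi'(|t|)/|t| .
\]
Taking $r=h$ and using subadditivity, we find
$\PB(\omega\le4\mid t)\ge e^{-h}-e^{-2h}\ge e^{-h}/2$ for every $t$. On this event
$\kappa\ge1/5$.

If $|z|\le5\sqrt h$, it follows that $K_z(t,\cdot)$ has density at least $e^{-Ch}$ on
$[z-1,z+1]$ for every $t$, and so does $K_z^2(t,\cdot)$. Otherwise, given $\omega\le4$, we have
$|t'|\ge|z|/5\ge\sqrt h$ with probability at least $1/2$. By Markov's inequality the next draw
then satisfies $\omega'\le10\sqrt h/|z|\le2$ with probability at least $1/2$. In that case
$\kappa'\ge1/3$ and $|\kappa'z-z|\le10\sqrt h$, so again $K_z^2(t,\cdot)$ has density at least
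$e^{-Ch}$ on $[z-1,z+1]$. Apply Lemma~\ref{lem:drift} with $W\equiv1$ and $B=1$. \qed

\subsection{The Proof of Proposition~\ref{pro:ss}}

Let $\kappa=\sigma^2/(1+\sigma^2)$ and $D=\log((1-q_0)\sqrt{1+\sigma^2}/q_0)\ge0$. Under
$\nu_z$ the slab has probability $r$ with log-odds $x=\kappa z^2/2-D$. Hence
\[
v(z)=r\kappa+\kappa^2z^2r(1-r)\le1+2(D+|x|)e^{-|x|}\le2+2D .
\]
The second bound is immediate. For the third, integrate the slab density over the points
within distance $\min(1,\sigma)$ of $t$. \qed

\subsection{The Proof of Proposition~\ref{pro:comp}}

Work under the joint posterior of $(\theta,\lambda)$. Given $\theta_{-j}$, the pair
$(\theta_j,\lambda_j)$ is independent of $\lambda_{-j}$ and has the law that defines
$K_{z_j}$. Therefore, for each $j$,
\begin{align*}
\langle f,(I-K_{\rm b})f\rangle_\mu=\EB\Var(f\mid\lambda)
&\ge\EB\Var(f\mid\lambda,\theta_{-j})\\
&=\EB\Var(f\mid\lambda_j,\theta_{-j})\ge\gamma\,\EB\Var(f\mid\theta_{-j}).
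\end{align*}
Average over $j$. \qed

\subsection{The Proof of Lemma~\ref{lem:loc}}

For $|I|\le k$, the subvector $\zeta_I$ is centered Gaussian and its covariance has spectrum
in $[1-\delta,1+\delta]$.

\emph{Part (i).} We have $\EB\exp(\|\zeta_I\|_2^2/8)\le2^{|I|/2}$, so
\[
\EB\sum_{|I|\le k}\exp\big(\|\zeta_I\|_2^2/8-2\ell|I|\big)\le(1+\sqrt2e^{-2\ell})^p\le e .
\]
With probability at least $1-e^{1-ck}$ it follows that $\|\zeta_I\|_2^2\le16\ell|I|+8ck$ for
all $|I|\le k$. Let $I_0=\{j:\zeta_j^2>32\ell\}$. Every $I\subset I_0$ with $|I|\le k$ then
has $\|\zeta_I\|_2^2\le16ck$. This forces $|I_0|<k$ and $\|\zeta_{I_0}\|_2\le4\sqrt{ck}$.
Splitting $\zeta^Tu$ over $I_0$ and its complement proves (i). In particular,
$|\zeta^Tu|\le6\sqrt{k\ell}\,\|u\|_*$.

\emph{Part (ii).} We use the moment argument of \citet{SSS95}. Split the next integral at
$|x|=\sqrt{2\log(1/q)}\le\sqrt{2\ell}$ and use $\delta\ell\le1$ to get
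\[
\int w(x)\,e^{-x^2/(2(1+\delta))}\,dx\le Cq\sqrt\ell .
\]
Let $r=\lfloor k/40\rfloor\ge k/80$. For $|I|=r$, the density of $\zeta_I$ is at most
$C^re^{-\|x\|_2^2/(2(1+\delta))}$. Hence $\EB\prod_{j\in I}w(\zeta_j)\le(Cq\sqrt\ell)^r$.
If $\sum_jw(\zeta_j)\ge2r$, then because $w\le1$, the sum of these products over ordered
$r$-tuples of distinct indices is at least $r^r$. Thus
\[
\PB\Big(\sum_jw(\zeta_j)>k/20\Big)\le\big(Cpq\sqrt\ell/r\big)^r\le(Cc)^r\le e^{-ck}.
\]
Since $\EB_\xi R(\theta)=1$, Markov's inequality gives $Z\le e^{ck}$ with probability at
least $1-e^{-ck}$.

\emph{Parts (iii) and (iv).} Let $\DM=\{\theta:\sum_{j\notin S}\min(|\theta_j|,1)\le k\}$.
We have $e^x\le1+2x$ on $[0,1]$. Chernoff's bound, Lemma~\ref{lem:scalar}(b) and part (ii) give
\[
\Pi(\DM^c)\le e^{-k+2pq}\le e^{-k+2ck},\qquad
\nu(\DM^c)\le\exp\Big(-k+4\sum_jw(\zeta_j)\Big)\le e^{-4k/5}.
\]
As in the prior mass argument of \citet{GGV00}, Markov's inequality shows that
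\begin{equation}\label{eq:dense}
\int_{\DM^c}R\,d\Pi\le e^{-k+3ck}
\end{equation}
with probability at least $1-e^{-ck}$. Let $\GM$ be the intersection of the four events found
so far. Its probability is at least $1-(e+3)e^{-ck}$.

Put $R_0=\exp(\zeta^T\Delta-\|\Delta\|_2^2/2)$, $Z_0=\int R_0\,d\Pi$ and
$H=-\Delta^TJ\Delta/2$. Then $d\nu=Z_0^{-1}R_0\,d\Pi$ and $R=R_0e^H$. The integral $Z_0$
factorizes. By \eqref{eq:psi}, which holds for every $z$, each factor with $j\notin S$ is at
least $1-q\ge e^{-2q}$. By Definition~\ref{def:adm}(c), each factor with $j\in S$ is at least
$e^{-\ell-|\zeta_j|-1/2}$. Part (i) gives $\sum_{j\in S}|\zeta_j|\le10ck$. Hence
$Z_0\ge e^{-12ck}$.

For $\theta\in\DM$, at most $2k$ indices lie in $S$ or have $|\theta_j|>1$. The other entries
of $\Delta$ have $\ell_1$-norm at most $k$. So $\|\Delta\|_*\le(1+\sqrt2)\|\Delta\|_2+\sqrt k$.
If also $\theta\notin\Omega$, then $\|\Delta\|_2\ge\|\Delta\|_*/3$, and Lemma~\ref{lem:rip} gives
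\begin{equation}\label{eq:far}
\log\max(R,R_0)\le6\sqrt{k\ell}\,\|\Delta\|_*-\frac{\|\Delta\|_*^2}{18}
+\frac\delta2\|\Delta\|_*^2\le-\frac{\|\Delta\|_*^2}{30}\le-k .
\end{equation}
Consequently $\nu(\Omega^c)\le e^{-4k/5}+e^{-k+12ck}\le e^{-k/2}$.

On $\Omega$, Lemma~\ref{lem:rip} gives $|H|\le C\delta k\ell\le Cck$. Thus
$Z/Z_0=\EB_\nu e^H\ge e^{-Cck}$, and so $Z\ge e^{-Cck}$. With \eqref{eq:dense} and
\eqref{eq:far} we obtain $\mu(\Omega^c)\le e^{Cck}(e^{-k+3ck}+e^{-k})\le e^{-k/2}$. Finally,
$Z/Z_0=\EB_\nu[e^H;\Omega]/\mu(\Omega)\le e^{Cck}$. Part (iv) follows from
$d\mu/d\nu=e^HZ_0/Z$. \qed

\subsection{The Proof of Theorem~\ref{thm:curv}}

\emph{Step 1: one pair of coordinates.} Fix $i\ne j$ and condition on all other coordinates.
The numbers $\alpha_0=z_i+J_{ij}\theta_j$ and $\beta_0=z_j+J_{ij}\theta_i$ are then fixed. The
law of $(\theta_i,\theta_j)$ is proportional to
$e^{-J_{ij}\theta_i\theta_j}\,\nu_{\alpha_0}\otimes\nu_{\beta_0}$. Since $m$ is
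$\ell$-Lipschitz and $\ell|J_{ij}|\le c$, the contraction principle gives a unique solution of
\[
\alpha=\alpha_0-J_{ij}m(\beta),\qquad\beta=\beta_0-J_{ij}m(\alpha),
\]
and it depends continuously on $(\alpha_0,\beta_0)$. Put
\[
U=\frac{\theta_i-m(\alpha)}{\sqrt\ell},\qquad U'=\frac{\theta_j-m(\beta)}{\sqrt\ell},\qquad
\varepsilon=-\ell J_{ij}.
\]
The same conditional law is then proportional to
$e^{\varepsilon UU'}\nu_\alpha\otimes\nu_\beta$. Define $w_{ij}=w(\beta)$. By uniqueness
$w_{ji}=w(\alpha)$. Neither weight depends on $\theta_i$ or $\theta_j$.

Lemma~\ref{lem:scalar}(b) and Definition~\ref{def:adm}(a) verify the hypotheses of
Lemma~\ref{lem:two}. There $A=Q_if$, $B=Q_jf$, $d=d_i/\sqrt\ell$ and $d'=d_j/\sqrt\ell$, where
$d_i=\Cov(f,\theta_i\mid\theta_{-i})$. Averaging over the other coordinates gives
\[
\EB_\mu[Q_if\,Q_jf]\ge J_{ij}\,\EB_\mu[d_id_j]
-C\ell^2J_{ij}^2\,\EB_\mu\big[w_{ij}(Q_if)^2+w_{ji}(Q_jf)^2\big].
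\]
We sum over ordered pairs and write ${\bf d}=(d_1,\dots,d_p)^T$. This yields
\begin{equation}\label{eq:boch}
\EB_\mu(Lf)^2\ge\EM(f)+\EB_\mu\Big[{\bf d}^TJ{\bf d}
-C\ell^2\sum_i(Q_if)^2\sum_{j\ne i}J_{ij}^2w_{ij}\Big].
\end{equation}

\emph{Step 2: few coordinates are active.} Let $e_i=\theta_i-m(z_i)$ and
$\Omega'=\Omega\cap\{\max_i|e_i|\le\sqrt{2k\ell}\}$. By Lemma~\ref{lem:scalar}(a) and
Lemma~\ref{lem:loc}(iii),
\[
\mu(\Omega'^c)\le e^{-k/2}+2pe^{-k}\le2e^{-k/2}.
\]
We claim that on $\Omega'$
\begin{equation}\label{eq:active}
\sum_jw(z_j)\le4k\qquad\text{and}\qquad\sum_{j\ne i}w_{ij}\le4k\quad\text{for every }i .
\end{equation}
By \eqref{eq:field} and Lemma~\ref{lem:rip}, all but at most $s+k\le2k$ indices $j$ satisfy
\[
|z_j-\zeta_j|\le600\,\delta\sqrt\ell\le1/\sqrt\ell .
\]
In Step 1 we have $\beta-z_j=J_{ij}(\theta_i-m(\alpha))$. Therefore
$|\beta-z_j|\le|J_{ij}|(|e_i|+\ell|\alpha-z_i|)$, and likewise with $i$ and $j$ exchanged.
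Adding the two inequalities gives
\[
|\beta-z_j|\le2|J_{ij}|(|e_i|+|e_j|)\le6|J_{ij}|\sqrt{k\ell}.
\]
Fix $i$ and apply Lemma~\ref{lem:rip} to the $i$th coordinate vector, whose $*$-norm is at
most $2$. The $k$ largest entries of row $i$ of $J$ have sum of squares at most $4\delta^2$,
and the others satisfy $|J_{ij}|\le2\delta/\sqrt k$. For those others,
$|\beta-z_j|\le12\delta\sqrt\ell\le1/\sqrt\ell$.

Thus, outside a set of at most $3k$ indices, both $z_j$ and $\beta$ are within $2/\sqrt\ell$
of $\zeta_j$. For such $j$, Lemma~\ref{lem:scalar}(a) shows that $w(z_j)$ and $w_{ij}$ are at
most $e^{2\sqrt2}w(\zeta_j)\le20\,w(\zeta_j)$. Lemma~\ref{lem:loc}(ii) now proves
\eqref{eq:active}.

\emph{Step 3: summation.} Let $V_i=\Var(f\mid\theta_{-i})$, so that $d_i^2\le v(z_i)V_i$. On
$\Omega'$, Lemma~\ref{lem:scalar}(b) and \eqref{eq:active} give
\[
\|{\bf d}\|_2^2\le\ell\sum_iV_i,\qquad
\|{\bf d}\|_1^2\le\sum_iv(z_i)\sum_iV_i\le C\ell k\sum_iV_i .
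\]
Hence $|{\bf d}^TJ{\bf d}|\le\delta\|{\bf d}\|_*^2\le C\delta\ell\sum_iV_i$. Also on $\Omega'$,
\[
\sum_{j\ne i}J_{ij}^2w_{ij}\le4\delta^2+\frac{4\delta^2}{k}\cdot4k=20\delta^2 .
\]
So $\Omega'$ contributes at least $-C(\delta\ell+\delta^2\ell^2)\EM(f)\ge-\EM(f)/2$ to the
expectation in \eqref{eq:boch}.

Everywhere we have $|d_i|\le\sqrt\ell$, $|Q_if|\le1$ and $\ell|J_{ij}|\le1$. So the complement
of $\Omega'$ contributes at least $-Cp^2e^{-k/2}\ge-e^{-k/3}$. \qed

\subsection{The Proof of Theorem~\ref{thm:gap}}

We first prove a crude inequality by the perturbation argument of \citet{HS87}. Let
$B=e^{Cck}$ be the bound in Lemma~\ref{lem:loc}(iv), and let $\varphi$ take values in $[0,1]$. Then
\[
\Var_\mu(\varphi)\le\EB_\mu(\varphi-\EB_\nu\varphi)^2\le B\,\Var_\nu(\varphi)+e^{-k/2}.
\]
The measure $\nu$ is a product and $P_j\varphi$ does not depend on $\theta_j$. The
Efron--Stein inequality therefore gives
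\[
\Var_\nu(\varphi)\le\sum_j\EB_\nu(\varphi-P_j\varphi)^2\le B\,\EM(\varphi)+pe^{-k/2}.
\]
Combining the two bounds,
\begin{equation}\label{eq:crude}
\Var_\mu(\varphi)\le e^{Cck}\big(\EM(\varphi)+e^{-k/2}\big).
\end{equation}

Now let $f_r=e^{-rL}f$ for $r\ge0$. The operator $L$ is bounded and self-adjoint, and
$e^{-rL}$ is Markov, so $0\le f_r\le1$. By Theorem~\ref{thm:curv},
\[
\frac{d}{dr}\EM(f_r)=-2\,\EB_\mu(Lf_r)^2\le-\EM(f_r)+2e^{-k/3}.
\]
Hence $\EM(f_r)\le e^{-r}\EM(f)+2e^{-k/3}$. We also have
$\frac{d}{dr}\Var_\mu(f_r)=-2\EM(f_r)$ and $\EM(f)\le p$. Integrating up to $r=k$ and applying
\eqref{eq:crude} to $f_k$, we find
\begin{align*}
\Var_\mu(f)&=2\int_0^k\EM(f_r)\,dr+\Var_\mu(f_k)\\
&\le2\EM(f)+4ke^{-k/3}+e^{Cck}\big(pe^{-k}+2e^{-k/3}+e^{-k/2}\big).
\end{align*}
For small $c$, and hence large $k$, the error terms add up to at most $e^{-k/4}$. \qed

\subsection{The Proof of Theorem~\ref{thm:mix}}

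\emph{The initial law.} By Definition~\ref{def:adm} and the acceptance bound after \eqref{eq:init},
\[
\Pi(\Gamma)\ge\tfrac12(1-q)^pe^{-s\ell}\ge e^{-3ck}.
\]
For $\theta\in\Gamma$, Assumption 2 gives
\[
\|\Delta\|_2\le\sqrt{ck}+\sqrt{s+4pq}\le3\sqrt{ck},\qquad
\|\Delta\|_1\le\sqrt{2s\,ck}+s+4pq\le6ck/\sqrt\ell .
\]
By Lemma~\ref{lem:loc}(i) and Lemma~\ref{lem:rip}, $R\ge e^{-Cck}$ on $\Gamma$. Since
$Z\le e^{ck}$,
\[
\frac{d\mu_0}{d\mu}=\frac{Z\,{\bf1}_\Gamma}{\Pi(\Gamma)\,R}\le e^{Cck}\le e^{k/16}.
\]

\emph{Convergence.} Let $(K,D)$ be $(K_{\rm c},2p)$ or $(K_{\rm b},2p/\gamma)$. By
Theorem~\ref{thm:gap} and Proposition~\ref{pro:comp}, every $f$ with values in $[0,1]$ satisfies
\[
\Var_\mu(f)\le D\langle f,(I-K)f\rangle_\mu+e^{-k/4}.
\]
As $K^2\preceq K$, we have $\Var_\mu(Kf)\le\Var_\mu(f)-\langle f,(I-K)f\rangle_\mu$. Therefore
\[
\Var_\mu(Kf)-e^{-k/4}\le(1-1/D)\big(\Var_\mu(f)-e^{-k/4}\big).
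\]
Iterating gives $\Var_\mu(K^Nf)\le e^{-N/D}+e^{-k/4}\le2e^{-k/4}$ for $N\ge Dk/2$. Take
$f=e^{-k/16}\,d\mu_0/d\mu$. By reversibility, $\mu_0K^N$ has density $e^{k/16}K^Nf$. Hence
\[
\|\mu_0K^N-\mu\|_{\rm TV}\le\tfrac12e^{k/16}\sqrt{2e^{-k/4}}\le e^{-k/16},
\]
which proves both parts. \qed

\subsection{The Proof of Corollary~\ref{cor:main}}

We apply Propositions~\ref{pro:poly}--\ref{pro:ss}, with $h=A\log p$ in case (b). Each prior
is admissible with $\ell=C_1\log p$ and $q=C_1(s/p)\log^{3/2}p$, where $C_1$ depends only on
$A$ and $g$. Here $q\le1/2$ because $p\ge Cs\log^5p$. Take $\delta=c/\ell$ and
$k=\lceil C_2s\log^2p\rceil$, with $C_2\ge16$ large enough that $s\ell+pq\sqrt\ell\le ck$.

We use two published results. First, a matrix with independent uniform $\pm n^{-1/2}$ entries
satisfies $\mathrm{RIP}(2k,\delta)$ with probability at least $1-1/p$ when
$n\ge C\delta^{-2}k\log p$ \citep[Theorem 9.2]{FR13}. This holds under our condition on $n$.

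Second, the Dantzig selector $\tilde\theta$ minimizes $\|\theta\|_1$ subject to
$\|X^T(y-X\theta)\|_\infty\le2\sqrt{\log p}$. If the restricted isometry constant of order $3s$
is at most $1/4$, then $\|\tilde\theta-\theta^*\|_2^2\le Cs\log p$ with probability at least
$1-1/p$ \citep[Theorem 1.1]{CT07}. Keeping the $s$ largest entries at most doubles the
Euclidean error, and clipping does not increase it. So $\|\hat\theta-\theta^*\|_2^2\le ck$ for
large $C_2$.

The event $\GM$ has probability at least $1-6/p$. Theorem~\ref{thm:mix} now gives the result,
with $\gamma\ge\tau^{1+2a}/C$ in case (a) and $\gamma\ge p^{-C}$ in case (b). \qed

\begin{thebibliography}{99}\small

\bibitem[Armagan et~al.(2013)]{ADL13}
A. Armagan, D. Dunson and J. Lee. Generalized double Pareto shrinkage.
\emph{Statistica Sinica}, 2013.

\bibitem[Atchad\'e(2021)]{Atc21}
Y. Atchad\'e. Approximate spectral gaps for Markov chain mixing times in high dimensions.
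\emph{SIAM J. Math. Data Sci.}, 2021.

\bibitem[Bakry et~al.(2008)]{BBCG08}
D. Bakry, F. Barthe, P. Cattiaux and A. Guillin. A simple proof of the Poincar\'e inequality
for a large class of probability measures. \emph{Electron. Commun. Probab.}, 2008.

\bibitem[Bauerschmidt and Bodineau(2019)]{BB19}
R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin
systems. \emph{J. Funct. Anal.}, 2019.

\bibitem[Bhattacharya et~al.(2022)]{BKP22}
S. Bhattacharya, K. Khare and S. Pal. Geometric ergodicity of Gibbs samplers for the horseshoe
and its regularized variants. \emph{Electron. J. Statist.}, 2022.

\bibitem[Biswas et~al.(2022)]{BBJJ22}
N. Biswas, A. Bhattacharya, P. Jacob and J. Johndrow. Coupling-based convergence assessment of
some Gibbs samplers for high-dimensional Bayesian regression with shrinkage priors.
\emph{J. R. Stat. Soc. B}, 2022.

\bibitem[Boudou et~al.(2006)]{BCDP06}
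A.-S. Boudou, P. Caputo, P. Dai Pra and G. Posta. Spectral gap estimates for interacting
particle systems via a Bochner-type identity. \emph{J. Funct. Anal.}, 2006.

\bibitem[Cand\`es and Tao(2007)]{CT07}
E. Cand\`es and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger
than $n$. \emph{Ann. Statist.}, 2007.

\bibitem[Carvalho et~al.(2010)]{CPS10}
C. Carvalho, N. Polson and J. Scott. The horseshoe estimator for sparse signals.
\emph{Biometrika}, 2010.

\bibitem[Eldan et~al.(2022)]{EKZ22}
R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in
high-temperature Ising models. \emph{Probab. Theory Related Fields}, 2022.

\bibitem[Foucart and Rauhut(2013)]{FR13}
S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}.
Birkh\"auser, 2013.

\bibitem[Ghosal et~al.(2000)]{GGV00}
S. Ghosal, J. Ghosh and A. van der Vaart. Convergence rates of posterior distributions.
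\emph{Ann. Statist.}, 2000.

\bibitem[Holley and Stroock(1987)]{HS87}
R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models.
\emph{J. Stat. Phys.}, 1987.

\bibitem[Johndrow et~al.(2020)]{JOB20}
J. Johndrow, P. Orenstein and A. Bhattacharya. Scalable approximate MCMC algorithms for the
horseshoe prior. \emph{J. Mach. Learn. Res.}, 2020.

\bibitem[Kumar et~al.(2025)]{KSTZ25}
S. Kumar, P. Sarkar, K. Tian and Y. Zhu. Spike-and-slab posterior sampling in high dimensions.
\emph{COLT}, 2025.

\bibitem[Kumar et~al.(2026)]{KSTZ26}
S. Kumar, P. Sarkar, K. Tian and Y. Zhu. High-magnetization sampling at low temperatures: Ising
models and Bayesian sparse linear regression. Preprint, 2026. (Cited from memory; no proof
here depends on it.)

\bibitem[Lee and Zhang(2024)]{LZ24}
H. Lee and K. Zhang. Fast mixing of data augmentation algorithms: Bayesian probit, logit, and
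lasso regression. Preprint, 2024.

\bibitem[Liu et~al.(2024)]{LMRRW24}
K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. Wu. Locally stationary distributions: a
framework for analyzing slow-mixing Markov chains. \emph{FOCS}, 2024.

\bibitem[Montanari and Wu(2024)]{MW24}
A. Montanari and Y. Wu. Provably efficient posterior sampling for sparse linear regression via
measure decomposition. Preprint, 2024.

\bibitem[Nishimura and Suchard(2023)]{NS23}
A. Nishimura and M. Suchard. Shrinkage with shrunken shoulders: Gibbs sampling shrinkage model
posteriors with guaranteed convergence rates. \emph{Bayesian Anal.}, 2023.

\bibitem[Pal et~al.(2017)]{PKH17}
S. Pal, K. Khare and J. Hobert. Trace class Markov chains for Bayesian inference with
generalized double Pareto shrinkage priors. \emph{Scand. J. Statist.}, 2017.

\bibitem[R\"ockner and Wang(2001)]{RW01}
M. R\"ockner and F.-Y. Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov
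semigroups. \emph{J. Funct. Anal.}, 2001.

\bibitem[Schilling et~al.(2012)]{SSV12}
R. Schilling, R. Song and Z. Vondra\v{c}ek. \emph{Bernstein Functions: Theory and Applications}.
De Gruyter, second edition, 2012.

\bibitem[Schmidt et~al.(1995)]{SSS95}
J. Schmidt, A. Siegel and A. Srinivasan. Chernoff--Hoeffding bounds for applications with
limited independence. \emph{SIAM J. Discrete Math.}, 1995.

\bibitem[Song and Liang(2023)]{SL23}
Q. Song and F. Liang. Nearly optimal Bayesian shrinkage for high-dimensional regression.
\emph{Sci. China Math.}, 2023.

\bibitem[Taghvaei and Mehta(2022)]{TM22}
A. Taghvaei and P. Mehta. On the Lyapunov Foster criterion and Poincar\'e inequality for
reversible Markov chains. \emph{IEEE Trans. Automat. Control}, 2022.

\bibitem[van der Pas et~al.(2014)]{PKV14}
S. van der Pas, B. Kleijn and A. van der Vaart. The horseshoe estimator: posterior concentration
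around nearly black vectors. \emph{Electron. J. Statist.}, 2014.

\bibitem[Wang(2026)]{Wan26}
S. Wang. Optimal mixing of Glauber dynamics for the Sherrington--Kirkpatrick model at
$\beta<1/2$. Preprint, 2026. (Cited from memory; no proof here depends on it.)

\bibitem[Yang et~al.(2016)]{YWJ16}
Y. Yang, M. Wainwright and M. Jordan. On the computational complexity of high-dimensional
Bayesian variable selection. \emph{Ann. Statist.}, 2016.

\end{thebibliography}
\end{document}
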